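# Locally Differentially Private Distributed Online Learning with Instance-Optimal Tracking Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked learners with private data streams often need to follow the minimizer of their pooled empirical risk. Chen and Wang showed that this is possible under local differential privacy with a finite budget over an infinite horizon. For strongly convex objectives, their mean-square tracking error is $O(t^{-\beta})$ with $\beta<1/3$. Under the same assumptions, and for any prescribed budgets, we reduce the tracking error and the instantaneous regret to $O(\ln^3t/t^2)$, so that the dynamic regret is bounded. We then determine the optimal error of each individual problem whose objective is twice continuously differentiable near an interior optimum. Up to a universal constant, it is asymptotically $\frac{\ln^3t}{m^2t^2}\sum_{i=1}^m\Gamma_i/\epsilon_i^2$. Here $\epsilon_i$ is the budget of Learner $i$, and $\Gamma_i$ is the value of a semidefinite program determined by the Hessian and the range of that learner's gradients. One algorithm attains this error without knowing the data distributions, and the lower bound holds even for interactive algorithms that know them.

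## I. Introduction

In distributed online learning, each node of a network receives one record per round and exchanges messages with its neighbors. A record influences every later message, so protecting it indefinitely is difficult. Chen and Wang [1] showed that each learner can nevertheless keep a finite privacy budget, trust no other party, and converge to the running empirical minimizer. Their rate is slower than $t^{-1/3}$, although the minimizer moves by only $O(t^{-2})$ per round in mean square. This paper determines how much of that gap is forced by privacy.

### A. Related Literature

The local differential privacy (LDP) framework of [1] has been extended to directed graphs [2], aggregative problems [3], and quantized messages [4]. To our knowledge, no tracking guarantee in this line is faster than $1/t$. With an untrusted server and a fixed sample, the optimal population risk under approximate privacy is known up to logarithms [5], [6]. Such bounds cannot give tracking below $1/t$, which is the typical squared distance between the empirical and population minimizers. Private empirical risk minimization on growing data has also been studied with a trusted curator [7], [8]. For least squares it reduces to releasing running sums [7], but a general loss has no such sufficient statistics.

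For scalar running sums, the tree mechanism [9], [10] has squared error $O(\ln^3t)$ under pure privacy; see [11] for improved constants. Building on [12], Harrison and Leeman [13] proved that this order is optimal for worst-case binary streams. Our Lemma 3 is a version of their bound for an arbitrary prescribed distribution. Like their proof, ours uses a four-ary tree and a telescoping potential.

We also use the square-root factorization [14], trees of gradient differences [15], and noise proportional to the distance between iterates [16]. Obtaining pure privacy from a rare extra perturbation is in the spirit of [17]. The program defining $\Gamma_i$ is, up to normalization, the one Nikolov and Tang [18] use to shape Gaussian noise for one-shot mean estimation.

### B. Contributions

- We give an algorithm that is $\epsilon_i$-LDP for every Learner $i$ over the infinite horizon (Theorem 4). Its tracking error and instantaneous regret are $O(\ln^3t/t^2)$ (Theorem 1). This improves Theorems 1 and 5 of [1].
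- Its dynamic regret is $O(1)$ (Corollary 1), compared with $O(T^{1-\beta/2})$ in [1].
- We bound its leading constant by $(2/\pi^2)\Lambda$, where $\Lambda=m^{-2}\sum_i\Gamma_i/\epsilon_i^2$ does not depend on the communication graph (Theorem 2).
- On each such problem, no LDP algorithm can publish estimates with a constant below $10^{-5}\Lambda$ (Theorem 3). Optimality thus holds problem by problem, which is stronger than minimax optimality.

Sec. II states the problem and Sec. III the algorithm. Secs. IV, V, and VI treat accuracy, the lower bound, and privacy. Sec. VII concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$, and $\mathrm{Pro}_\Theta$ for projection onto $\Theta$. The symbol $\mathrm{Lap}(\varrho)$ is a fresh scalar or vector with independent Laplace entries of scale $\varrho$. An overbar averages over learners. The constant $K$ may change between lines. It and the $O(\cdot)$, $o(\cdot)$ terms may depend on the problem, network, and budgets. Burkholder's inequality is used in the form $\|\sum_kX_k\|_{L^4}^2\le K\sum_k\|X_k\|_{L^4}^2$ for martingale differences.

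## II. Problem Statement

### A. Distributed online learning

At time $t=1,2,\dots$, Learner $i\in[m]$ receives a record $\xi_t^i\sim\mathcal P_i$ from a space $\mathcal X$. All records are independent. Put $f_i(\theta)=\mathbb E\,l(\theta,\xi_1^i)$ and

$$F=\frac1m\sum_{i=1}^mf_i,\qquad F_t(\theta)=\frac1{mt}\sum_{i=1}^m\sum_{k=1}^tl(\theta,\xi_k^i).$$

Let $\theta^*$ and $\theta_t^*$ minimize $F$ and $F_t$ over $\Theta\subset\mathbb R^n$. As in [1], an estimate $\theta_t^i$ is judged by its *tracking error* $\mathbb E\|\theta_t^i-\theta_t^*\|^2$ and its *instantaneous regret* $\mathbb E[F_t(\theta_t^i)-F_t(\theta_t^*)]$.

**Assumption 1.** The set $\Theta$ is convex and compact with nonempty interior. The function $F$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f_i=\mathbb E\nabla l(\cdot,\xi_1^i)$. For all $x,y\in\Theta$ and $\xi,\xi'\in\mathcal X$,

$$\|\nabla l(x,\xi)-\nabla l(y,\xi)\|\le L\|x-y\|,\qquad\|\nabla l(x,\xi)-\nabla l(x,\xi')\|\le C.$$

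**Assumption 2.** The weight matrix $W$ has $w_{ii'}=0$ for distinct non-neighbors, $W\mathbf 1=0$, and $\mathbf 1^TW=0$. The spectral radius of $I+W-\mathbf 1\mathbf 1^T/m$ is less than one.

Both follow from the hypotheses of [1, Theorem 5]. Individual losses need not be convex. The next assumption is used only in Theorems 2 and 3.

**Assumption 3.** The point $\theta^*$ is interior to $\Theta$, and $F$ is twice continuously differentiable near it. We write $H=\nabla^2F(\theta^*)$.

### B. Local differential privacy

Each learner acts on its own records, its own independent coins, and the messages it receives. Its *output* is everything it ever sends or publishes.

**Definition 1.** Learner $i$ is $\epsilon_i$-LDP if

$$\mathbb P[\text{output}\in\mathcal O\mid\mathcal D]\le e^{\epsilon_i}\,\mathbb P[\text{output}\in\mathcal O\mid\mathcal D']$$

for all events $\mathcal O$, all local streams $\mathcal D,\mathcal D'$ differing in one record, and every rule that determines the incoming messages from the learner's earlier output.

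Definition 2 of [1] is the case of constant rules. We allow incoming messages to react, as they do in an actual run. For countable message alphabets the two definitions coincide.

## III. Locally Differentially Private Tracking Algorithm

### A. Algorithm design

We omit the index $i$ when describing one learner. The learner must release $G_t(x)=\sum_{k\le t}\nabla l(x,\xi_k)$ at a moving point $x$. A record affects this sum once when it arrives, and again whenever $x$ moves. We spend almost all of the record's budget on its arrival. The movement is slow enough to be hidden by noise of lower order.

**Schedule.** Epoch $j\ge1$ has $N=2^j$ blocks of $b=\lceil j^{2.8}\rceil$ rounds. It starts at $T_j$, where $T_1=1$ and $T_{j+1}=T_j+Nb$. Block $s\in\{0,\dots,N-1\}$ starts at $t_s=T_j+sb$. Throughout the epoch, $t\asymp T_j\asymp Nb$ and $\ln t=(1+o(1))\ln N$. With $\tau_j=(j+1)^{-0.1}$, set

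$$\epsilon'_j=\epsilon(1-\tau_j),\qquad\alpha_j=\epsilon(\tau_j-\tau_{j+1})/3\asymp j^{-1.1}.$$

For $s\ge1$, let $s^-$ be $s$ with its lowest nonzero binary digit set to zero.

**Arrival noise.** Let $c_k=\binom{2k}k4^{-k}$, $\gamma=\sum_{k=0}^{N-1}c_k^2$, and $r=\sqrt n+\sqrt{2\ln N+2n+1}$. Draw independent vectors $V_k\sim\mathcal N(0,I_n)$ and $J_k$ for $k\in[N]$. With probability $1-1/N$, $J_k=0$. Otherwise $J_k$ has density $p(u)\propto e^{-\sqrt n\|u\|}$. Define

$$Z_s=r\sum_{k=1}^s\big(\sqrt\gamma\,c_{s-k}V_k+J_k\big),\qquad 0\le s\le N.\tag{1}$$

**Lemma 1.** (i) The joint log-density of the increments $Z_s-Z_{s-1}$, $s\in[N]$, is $1$-Lipschitz in each of its $N$ vector arguments.

(ii) Uniformly in $s$, we have $\mathbb EZ_s=0$ and

$$\mathrm{Cov}(Z_s)\preceq\Big(\frac2{\pi^2}+o(1)\Big)(\ln^3N)\,I,\quad\|Z_s\|_{L^4}=O(j^{1.5}),\quad\|Z_s-Z_{s-1}\|_{L^2}=O(j).$$

*Proof.* See Appendix A. ∎

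The leading constant is independent of $n$. Laplace noise calibrated to the same Euclidean sensitivity would lose a factor of order $n$.

**Noise shape.** Say that a symmetric matrix $\Sigma$ *covers* a set $\mathcal K\subset\mathbb R^n$ if $\Sigma\succeq(a-a')(a-a')^T$ for all $a,a'\in\mathcal K$. For positive definite $A$ and nonempty bounded $\mathcal K$, let

$$\Gamma(A,\mathcal K)=\min\{\mathrm{tr}(A^{-1}\Sigma A^{-1}):\Sigma\text{ covers }\mathcal K\}.\tag{2}$$

The scalar inequality $(x+2\eta)^2\le(1+\eta)(x^2+4\eta)$, applied in each unit direction, gives

$$\Sigma\text{ covers }\mathcal K\ \Longrightarrow\ (1+\eta)(\Sigma+4\eta I)\text{ covers the }\eta\text{-neighborhood of }\mathcal K.\tag{3}$$

By the Arzelà–Ascoli theorem, $\mathcal X$ is totally bounded in the pseudometric $\sup_\theta\|\nabla l(\theta,\xi)-\nabla l(\theta,\xi')\|$. We can therefore fix in advance, for each $j$, a partition of $\mathcal X$ into at most $j^{0.1}$ *cells* of diameter at most $\eta_j\in(0,C]$, with $\eta_j\to0$. We also fix a representative of each cell.

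---

**Algorithm 1** (one learner, epoch $j$). The first epoch starts from a fixed $x_0\in\Theta$ and $\hat H_1=LI$. Each later epoch takes the preceding $x_N$ as its $x_0$.

1. *Range.* Count the records $\xi_1,\dots,\xi_{T_j}$ in each cell and add $\mathrm{Lap}(2/\alpha_j)$. Retain the cells with noisy count at least $j^{1.2}$, or the first cell if there is none. Put $\tilde\xi=\xi$ if the cell of $\xi$ is retained. Otherwise let $\tilde\xi$ be the representative of the first retained cell.

2. *Shape.* Let $\mathcal K$ be the set of gradients at $x_0$ of the retained representatives. Let $\Sigma^\circ$ attain $\Gamma(\hat H_j,\mathcal K)$, and set $\Sigma_j=(1+\eta_j)(\Sigma^\circ+4\eta_jI)$. Draw (1) afresh and put $\zeta_s=\Sigma_j^{1/2}Z_s/\epsilon'_j$.

3. *Old records.* Let $z_0=x_0$ and $z_q=\mathrm{Pro}_\Theta(x_0+\mathbf e_q/j)$, where $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. For $0\le q\le n$, compute
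$$g_q=G_{T_j}(z_q)+\mathrm{Lap}\big((n+1)\sqrt nC/\alpha_j\big).$$
Let $B$ be the matrix with columns $j(g_q-g_0)/T_j$, $q\in[n]$.

4. *Tracking.* For $s=0,\dots,N-1$:

   a. Publish $\theta_t=x_s$ for $t_s\le t<t_{s+1}$.

   b. At time $t_s$, set $\hat A_s=\sum_{T_j<k\le t_s}\nabla l(x_0,\tilde\xi_k)+\zeta_s$ and $D_s=G_{t_s}(x_s)-G_{t_s}(x_0)$.

   c. Set $\hat D_0=0$. For $s\ge1$, set $\hat D_s=\hat D_{s^-}+D_s-D_{s^-}+\mathrm{Lap}(\varrho_s)$, where
   $$\varrho_s=1+\frac{4\sqrt nLj}{\alpha_j}\Big(\frac{N\|x_s-x_{s^-}\|}{s-s^-}+\|x_s-x_0\|\Big).\tag{4}$$

   d. Starting from $y=x_s-(g_0+\hat A_s+\hat D_s)/(Lt_s)$, run $b$ rounds of $y^i\leftarrow y^i+\sum_{i'}w_{ii'}(y^{i'}-y^i)$. Call the result $y_s$, and set $x_{s+1}=\mathrm{Pro}_\Theta(y_s)$.

5. *Curvature.* During block $0$, average $B$ in the same way as $y$. Let $\hat H_{j+1}$ be the Frobenius projection of the result onto the symmetric matrices with spectrum in $[\mu,L]$.

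---

Since $C^2I$ covers $\mathcal K$, we have $\mathrm{tr}\,\Sigma^\circ\le nC^2L^2/\mu^2$. Hence the matrices $\Sigma_j$ are uniformly bounded.

### B. Algorithm complexity discussion

A learner sends one $n$-vector to each neighbor per round, plus an $n\times n$ matrix during the first block of an epoch. It computes one full-history gradient per block, since $G_{t_s}(x_0)$ is a running sum. Each epoch adds $n$ such gradients, one histogram, and one finite semidefinite program. No eigenvalue of $W$ is needed.

Estimating the range and the curvature affects only the leading constant. Theorems 1 and 4 hold, with the same proofs, for the simpler choice $\Sigma_j=C^2I$ and $\tilde\xi=\xi$.

## IV. Tracking Accuracy Analysis

### A. Tracking rate

Because $F_t$ may be nonconvex, we compare $\theta_t^*$ with the minimizer of a strongly convex surrogate. Define

$$M_t=\nabla F_t(\theta^*)-\nabla F(\theta^*),\quad\phi_t=\arg\min_{\theta\in\Theta}\{F(\theta)+M_t^T\theta\},\quad R_t=\nabla F_t-\nabla F-M_t.$$

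**Lemma 2.** Under Assumption 1, the following hold for $2\le t\le t'$.

(i) $\mu\|\phi_t-\theta^*\|\le\|M_t\|$ and $\mu\|\phi_{t'}-\phi_t\|\le\|M_{t'}-M_t\|$. The right sides have $L^4$ norms $O(t^{-1/2})$ and $O(\sqrt{t'-t}/t)$, respectively.

(ii) Every random $\vartheta\in\Theta$, however it depends on the data, satisfies
$$\|R_t(\vartheta)\|_{L^4}\le K\sqrt{(\ln t)/t}\,\big(\|\vartheta-\phi_t\|_{L^4}+t^{-1/2}\big).$$

(iii) $\|\theta_t^*-\phi_t\|_{L^4}=O(\sqrt{\ln t}/t)$.

*Proof.* See Appendix B. ∎

**Theorem 1.** Under Assumptions 1 and 2, for any positive budgets, Algorithm 1 satisfies, for all $i$ and $t\ge2$,

$$\mathbb E\|\theta_t^i-\theta_t^*\|^2=O\Big(\frac{\ln^3t}{t^2}\Big),\qquad\mathbb E[F_t(\theta_t^i)-F_t(\theta_t^*)]=O\Big(\frac{\ln^3t}{t^2}\Big).$$

*Proof.* See Appendix C. ∎

**Corollary 1.** Under the same assumptions, the dynamic regret $\sum_{t\le T}\mathbb E[F_t(\theta_t^i)-F_t(\theta_t^*)]$ is bounded uniformly in $T$.

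*Proof.* The series $\sum_t\ln^3t/t^2$ converges. ∎

*Remark 1.* Theorem 1 gives $\sqrt t(\theta_t^i-\theta_t^*)\to0$ in mean square. Each learner therefore inherits any $\sqrt t$-scale limit law of the nonprivate pooled estimator.

### B. Leading constant

Let $\mathcal K_i$ be the support of the distribution of $\nabla l(\theta^*,\xi_1^i)$, and define

$$\Gamma_i=\Gamma(H,\mathcal K_i),\qquad\Lambda=\frac1{m^2}\sum_{i=1}^m\frac{\Gamma_i}{\epsilon_i^2}.\tag{5}$$

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 satisfies, for all $i$,

$$\limsup_{t\to\infty}\frac{t^2}{\ln^3t}\,\mathbb E\|\theta_t^i-\theta_t^*\|^2\le\frac2{\pi^2}\Lambda.$$

*Proof.* See Appendix D. ∎

## V. Extension: A Lower Bound for Every Problem

We begin with a single scalar stream.

**Lemma 3.** Let $\xi_k$ be i.i.d., let $\psi$ be a bounded real function, and put $S_t=\sum_{k\le t}\psi(\xi_k)$ and $\omega=\operatorname{ess\,sup}\psi-\operatorname{ess\,inf}\psi$. For each $T$, let $(\hat S_t)_{T<t\le2T}$ be an $\epsilon$-differentially private function of the stream. Then

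$$\liminf_{T\to\infty}\frac1{T\ln^3T}\sum_{t=T+1}^{2T}\mathbb E(S_t-\hat S_t)^2\ge10^{-5}\,\frac{\omega^2}{\epsilon^2}.$$

*Proof.* See Appendix E. ∎

**Theorem 3.** Fix any problem satisfying Assumptions 1 and 3. Consider any algorithm, possibly designed for this problem, in which every learner satisfies Definition 1 with its own budget. If Learner $i$ publishes its estimates, then

$$\liminf_{T\to\infty}\frac1T\sum_{t=T+1}^{2T}\frac{t^2}{\ln^3t}\,\mathbb E\|\theta_t^i-\theta_t^*\|^2\ge10^{-5}\Lambda.$$

If it keeps them internal, as in [1], the same bound holds with the $i$th term removed from the sum in (5).

*Proof.* See Appendix F. ∎

*Remark 2.* For $m\ge2$, removing the smallest term of (5) leaves at least $\Lambda/2$. So Theorems 2 and 3 also match, for the worst learner, when estimates are internal. Moreover, $\Gamma_i>0$ unless $\nabla l(\theta^*,\xi_1^i)$ is almost surely constant.

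*Remark 3.* If $\mathcal K_i=\{a+A^{1/2}u:\|u\|\le1\}$, then $\Gamma_i=4\,\mathrm{tr}(H^{-1}AH^{-1})$. In general, $\Gamma_i\le C^2\mathrm{tr}(H^{-2})\le nC^2/\mu^2$. Equality holds for $l=\frac\mu2\|\theta-\theta^\circ\|^2-\xi^T\theta$, with $\theta^\circ$ interior and $\xi$ uniform on the centered ball of diameter $C$. The worst-case leading constant under Assumptions 1–3 is therefore of exact order $\frac{nC^2}{\mu^2m^2}\sum_i\epsilon_i^{-2}$.

## VI. Local Differential-Privacy Analysis

**Theorem 4.** Suppose the two gradient inequalities in Assumption 1 hold. Then every Learner $i$ running Algorithm 1 is $\epsilon_i$-LDP over the infinite horizon, with its published estimates included in its output.

*Proof.* Fix a rule for the incoming messages and two streams that differ in record $k$. In each epoch, reveal in order:

1. the noisy counts;
2. the vectors $g_0,\dots,g_n$;
3. the whole sequence $(\hat A_s)$;
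4. the increments $\hat D_s-\hat D_{s^-}$, one at a time.

The learner's output is a function of these releases. The quantities $\hat H_j,\Sigma_j,x_s,\varrho_s$ and the retained cells are functions of earlier releases. At any fixed value of the releases, they are thus the same under both streams. It suffices to add up the log-ratios of the conditional densities.

The counts have $\ell_1$ sensitivity at most $2$, and $(g_0,\dots,g_n)$ has $\ell_1$ sensitivity at most $(n+1)\sqrt nC$. Each costs at most $\alpha_j$.

The third release involves record $k$ only if $T_j<k\le T_{j+1}$. In that case at most one increment of its mean changes, by $d=\nabla l(x_0,\tilde\xi_k)-\nabla l(x_0,\tilde\xi'_k)$. Both arguments lie in retained cells, so (3) gives $dd^T\preceq\Sigma_j$, that is, $\|\Sigma_j^{-1/2}d\|\le1$. By Lemma 1(i), the cost is at most $\epsilon'_j$.

For the fourth release, the $\ell_1$ sensitivity of $D_s-D_{s^-}$ is at most

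- $2\sqrt nL\|x_s-x_{s^-}\|$ if $k\le t_{s^-}$;
- $2\sqrt nL\|x_s-x_0\|$ if $t_{s^-}<k\le t_s$;
- zero if $k>t_s$.

By (4), the first case costs at most $\alpha_j(s-s^-)/(2jN)$ and the second at most $\alpha_j/(2j)$. The intervals $(s^-,s]\subset(0,N]$ have $j$ possible lengths, and those of equal length are disjoint. Each case therefore contributes at most $\alpha_j/2$ in total.

A record with $T_j<k\le T_{j+1}$ does not affect earlier epochs. Its total cost is at most

$$\epsilon'_j+3\sum_{j'\ge j}\alpha_{j'}=\epsilon(1-\tau_j)+\epsilon\tau_j=\epsilon.$$

Record $1$ costs at most $\epsilon\tau_1$. This proves the privacy inequality for every finite horizon. The monotone class theorem extends it to all events. ∎

## VII. Conclusion

With a finite lifetime budget, the running empirical minimizer can be tracked at rate $\ln^3t/t^2$. Under Assumption 3, the quantity $\Lambda$ gives the best leading constant on each problem, up to a universal factor.

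The constants are asymptotic in $t$ for a fixed problem. The neglected terms, which include the effect of the graph, vanish slowly, and we make no claim about short horizons. We have not closed the gap between $10^{-5}$ and $2/\pi^2$, and we do not treat the case $\mu=0$.

## Appendix

### A. Proof of Lemma 1

(i) Let $Q=(c_{s-k})_{s\ge k}$ be lower triangular. Since $\sum_kc_kz^k=(1-z)^{-1/2}$, the matrix $Q^2$ computes prefix sums. The increments divided by $r$ are thus $X=\sqrt\gamma\,Q^{-1}V+J$. We must show that the log-density of $X$ is $r$-Lipschitz in each argument $x_k$.

The Gaussian part has density proportional to $e^{-\|Qx\|^2/(2\gamma)}$. Every column of $Q$ has squared norm at most $\gamma$. As a function of $x_k$, this density is therefore a multiple of a translate of the $\mathcal N(0,vI)$ density $\varphi$, for some $v\ge1$. After conditioning on the other $J_{k'}$, we see that the density of $X$, as a function of $x_k$, is a positive mixture of translates of

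$$g=(1-1/N)\,\varphi+(1/N)\,\varphi*p.$$

It suffices to prove $\|\nabla g\|\le rg$.

Fix $z$, and put $w=z/v$, $a=\|w\|$, and $\rho=r-\sqrt n\ge1$. We have $\|\nabla\varphi(z)\|=a\varphi(z)$ and $\|\nabla(\varphi*p)\|\le\sqrt n\,\varphi*p$. So we only need

$$N(a-r)\varphi(z)\le\rho\,(\varphi*p)(z)\quad\text{when }a>r.\tag{6}$$

Use $v\ge1$, then $p(u+w)\ge e^{-\sqrt na}p(u)$, and then Jensen's inequality with $\int\|u\|^2p(u)\,du=n+1$:

$$\frac{(\varphi*p)(z)}{\varphi(z)}\ge\int p(u)e^{w^Tu-\|u\|^2/2}du=e^{a^2/2}\int p(u+w)e^{-\|u\|^2/2}du\ge e^{[(a-\sqrt n)^2-2n-1]/2}.$$

Now $(a-\sqrt n)^2\ge\rho^2+2\rho(a-r)$ and $\rho^2=2\ln N+2n+1$. The ratio is thus at least $Ne^{\rho(a-r)}\ge N(a-r)$, which proves (6).

(ii) The $J_k$ are centered with covariance $\frac{n+1}{nN}I$, so $\mathrm{Cov}(Z_s)\preceq r^2(\gamma^2+2)I$. Here $r^2\sim2\ln N$, and $\gamma\sim(\ln N)/\pi$ because $c_k^2\sim1/(\pi k)$. The $L^4$ bound follows because one part of $Z_s$ is Gaussian and $\sum_{k\le s}J_k$ has a bounded fourth moment. Finally, the entries of $Q^{-1}$ are the coefficients of $(1-z)^{1/2}$, which are absolutely summable. Each increment therefore has $L^2$ norm $O(r\sqrt\gamma)=O(j)$. ∎

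### B. Proof of Lemma 2

(i) The minimizer of $F(\theta)+g^T\theta$ over $\Theta$ is $1/\mu$-Lipschitz in $g$. Both $M_t$ and $M_{t'}-M_t$ are weighted sums of independent centered vectors of norm at most $C$. The squared weights sum to $1/t$ and to $1/t-1/t'\le(t'-t)/t^2$, respectively. Apply Burkholder's inequality.

(ii) For fixed $\theta$, $R_t(\theta)$ is an average of $t$ independent centered vectors of norm at most $2L\|\theta-\theta^*\|$. Apply Hoeffding's inequality to each coordinate on a $1/t$-net of $\Theta$ with $O(t^n)$ points. Since $R_t$ is $2L$-Lipschitz, with probability $1-O(t^{-4})$,

$$\|R_t(\theta)\|\le K\sqrt{(\ln t)/t}\,\|\theta-\theta^*\|+K/t\quad\text{for all }\theta\in\Theta.$$

As $R_t$ is uniformly bounded, the exceptional event adds $O(1/t)$ in $L^4$. Conclude with $\|\vartheta-\theta^*\|\le\|\vartheta-\phi_t\|+\|\phi_t-\theta^*\|$ and (i).

(iii) The first-order condition for $\theta_t^*$ says that it minimizes $F(\theta)+g^T\theta$ with $g=M_t+R_t(\theta_t^*)$. Hence $\mu\|\theta_t^*-\phi_t\|\le\|R_t(\theta_t^*)\|$. Apply (ii), and for large $t$ absorb its first term into the left side. ∎

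### C. Proof of Theorem 1

Within epoch $j$, define

$$u_s^i=t_s(x_s^i-\phi_{t_s}),\qquad\Phi_s=\max_i\max_{0\le k\le s}\|u_k^i\|_{L^4}.$$

*1) Gradient errors.* Write $g_0+\hat A_s+\hat D_s=G_{t_s}(x_s)+\zeta_s+E_s$. The error $E_s$ has three sources. The first is the noise in $g_0$, with $L^4$ norm $O(j^{1.1})$.

The second is the replacement of $\xi_k$ by $\tilde\xi_k$. It is at most $C$ times the number of the epoch's records in discarded cells. Consider a cell of probability $p$. Its number of new records has $L^4$ norm $O(1+pT_j)$ and is independent of whether the cell is retained. If $pT_j\ge4j^{1.2}$, discarding the cell requires an old count below $pT_j/2$ or noise below $-pT_j/4$. By Chernoff's bound and the Laplace tail,

$$\mathbb P[\text{the cell is discarded}]\le2\exp\big(-pT_j/(Kj^{1.1})\big).\tag{7}$$

Whatever $p$ is, the cell thus contributes $O(j^{1.2})$ in $L^4$. All cells together contribute $O(j^{1.3})$.

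The third is $\hat D_s-D_s$, a sum of at most $j$ martingale differences $\mathrm{Lap}(\varrho_k)$ with $k\le s$. Let $\Delta=\max_{1\le k\le s}\|x_k-x_{k-1}\|_{L^4}$. By (4) and the triangle inequality, $\|\varrho_k\|_{L^4}\le1+Kj^{2.1}N\Delta$. Burkholder's inequality gives

$$\|\hat D_s-D_s\|_{L^4}\le K(j^{0.5}+j^{2.6}N\Delta).$$

We have $\Delta\le\operatorname{diam}\Theta$, and Lemma 2(i) gives $\Delta\le K(\Phi_s+\sqrt b)/(Nb)$. Since $b\asymp j^{2.8}$,

$$\|E_s\|_{L^4}\le K\min\{T_j,\ j^{1.3}+j^{-0.2}\Phi_s\}.\tag{8}$$

Also $\|\zeta_s\|_{L^4}=O(j^{1.5})$, by Lemma 1 and the boundedness of $\Sigma_j$.

*2) One block.* By the first bound in (8), the starting vectors in Step 4d are $O(1)$ in $L^4$. Assumption 2 gives

$$\|(I+W)^b-\mathbf 1\mathbf 1^T/m\|\le Ke^{-b/K}=O(T_j^{-2}).$$

So each $y_s^i$ is within $O(T_j^{-2})$ in $L^4$ of the average starting vector. Projection is nonexpansive, so the learners' iterates agree to the same order at every block. Consequently,

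$$y_s^i=x_s^i-\frac1L\Big(\nabla F(x_s^i)+M_{t_s}+\frac{\bar\zeta_s+\delta_s^i}{t_s}\Big),\qquad\|\delta_s^i\|_{L^4}\le K(j^{1.3}+j^{-0.2}\Phi_s).\tag{9}$$

Here $\delta_s^i$ collects $\bar E_s$, the disagreement terms, and $t_sR_{t_s}(x_s^i)$, which is bounded by Lemma 2(ii).

*3) Recursion.* The map $x\mapsto x-\nabla F(x)/L$ is $(1-\mu/L)$-Lipschitz on $\Theta$. Indeed, in the interior, mollifications of $F$ have Hessians between $\mu I$ and $LI$. Also

$$\phi_t=\mathrm{Pro}_\Theta\big(\phi_t-(\nabla F(\phi_t)+M_t)/L\big).$$

Hence (9) gives

$$t_s\|x_{s+1}^i-\phi_{t_s}\|_{L^4}\le(1-\mu/L+Kj^{-0.2})\Phi_s+Kj^{1.5}.$$

We have $t_{s+1}/t_s=1+O(2^{-j})$ and $t_{s+1}\|\phi_{t_{s+1}}-\phi_{t_s}\|_{L^4}=O(j^{1.4})$. For all large $j$, therefore,

$$\|u_{s+1}^i\|_{L^4}\le\Big(1-\frac\mu{2L}\Big)\Phi_s+Kj^{1.5}.$$

The vector $u_N^i$ of one epoch is $u_0^i$ of the next. Choose $K'\ge2LK/\mu$ large enough to handle the finitely many early epochs. Induction over all blocks gives $\Phi_s\le K'j^{1.5}$. For $t_s\le t<t_{s+1}$, Lemma 2(i) and (iii) give

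$$t\|\theta_t^i-\theta_t^*\|_{L^2}\le(1+o(1))\|u_s^i\|_{L^2}+O(j^{1.4}).\tag{10}$$

This proves the tracking bound.

*4) Regret.* Let $t$ be a time at which $x=x_{s+1}^i$ is published, and put $g=L(x-y_s^i)$. The projection property gives $g^T(x-\theta_t^*)\le0$. By smoothness,

$$F_t(x)-F_t(\theta_t^*)\le\|\nabla F_t(x)-g\|\,\|x-\theta_t^*\|+\frac L2\|x-\theta_t^*\|^2.$$

By (9),

$$\nabla F_t(x)-g=\nabla F(x)-\nabla F(x_s^i)-L(x-x_s^i)+(M_t-M_{t_s})+R_t(x)-\frac{\bar\zeta_s+\delta_s^i}{t_s}.$$

By Lemma 2 and Step 3, this has $L^2$ norm $O(j^{1.5}/t)$. The Cauchy–Schwarz inequality completes the proof. ∎

### D. Proof of Theorem 2

All limits are as $j\to\infty$, uniformly in $s$.

*1) Curvature.* The matrices $B^i$ are $O(1)$ in $L^2$, so their averaging error vanishes. Their noise is $O(j^{2.1}/T_j)$ in $L^2$. By the agreement of the iterates and Lemma 2(ii), column $q$ of $\bar B$ differs from $j(\nabla F(z_q^i)-\nabla F(z_0^i))$ by $o(1)$ in $L^2$. Since $x_0^i\to\theta^*$ in probability, Assumption 3 gives $\hat H_j^i\to H$ in probability.

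*2) Shape.* A cell of probability zero passes the threshold with probability at most $e^{-j^{0.1}/K}$, and there are at most $j^{0.1}$ cells. By the estimate behind (7), the likeliest cell passes with probability tending to one. So, with probability tending to one, all retained cells have positive probability.

Each such cell contains a record whose gradient at $\theta^*$ lies in $\mathcal K_i$. On this event, the set $\mathcal K$ of Step 2 lies in the $\eta$-neighborhood of $\mathcal K_i$, where $\eta=\eta_j+L\|x_0^i-\theta^*\|$ tends to zero in probability. Applying (3) to an optimal cover of $\mathcal K_i$ shows that $\Gamma(\hat H_j^i,\mathcal K)\le\Gamma_i+o(1)$ in probability. Since $\Sigma_j^i$ is bounded,

$$\limsup_j\mathbb E\,\mathrm{tr}(H^{-1}\Sigma_j^iH^{-1})\le\Gamma_i.$$

The learners' noises (1) are centered, mutually independent, and independent of the epoch's shapes. Each learner's $\epsilon'_j$ tends to its budget. Lemma 1(ii) therefore gives

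$$\mathbb E\|H^{-1}\bar\zeta_s\|^2\le\big(2\Lambda/\pi^2+o(1)\big)\ln^3N.\tag{11}$$

*3) Linearization.* Fix $i$ and omit it. By Appendix C, (9), and $\nabla F(\theta^*)=0$, the points $x_s,y_s,\phi_{t_s}$ are within $O(T_j^{-1/2})$ of $\theta^*$ in $L^4$. The event $\mathcal E$ that all three are within $1/j$ of $\theta^*$ thus has probability tending to one. On $\mathcal E$, for large $j$, we have $x_{s+1}=y_s$ and

$$\nabla F(x_s)+M_{t_s}=\nabla F(x_s)-\nabla F(\phi_{t_s})=(H+o(1))(x_s-\phi_{t_s}).$$

Off $\mathcal E$, Hölder's inequality shows that each of $u_s,u_{s+1},\bar\zeta_s$ contributes $O(j^{1.5})\,\mathbb P[\mathcal E^c]^{1/4}$ in $L^2$. Also $\|\delta_s\|_{L^4}=O(j^{1.3})$, and the drift of $\phi_t$ contributes $O(j^{1.4})$. With $P=I-H/L$, equation (9) becomes

$$u_{s+1}=Pu_s-\bar\zeta_s/L+o(j^{1.5})\quad\text{in }L^2.$$

By Lemma 1(ii), the increments of $\bar\zeta_s$ are $O(j)$ in $L^2$. Hence $v_s=u_s+H^{-1}\bar\zeta_s$ satisfies $v_{s+1}=Pv_s+o(j^{1.5})$. Since $\|P\|\le1-\mu/L$ and $\bar\zeta_0=0$,

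$$u_s=P^su_0-H^{-1}\bar\zeta_s+o(j^{1.5}),\qquad0\le s\le N.$$

For $s\ge j^{1/4}$ the first term is negligible, and (11) gives

$$\mathbb E\|u_s\|^2\le(2\Lambda/\pi^2+o(1))\ln^3N.$$

This includes $s=N$, so the same bound holds for $u_0$ in the next epoch. For $s<j^{1/4}$ we have $\|\bar\zeta_s\|_{L^2}=O(j^{1.25})$, so $\|u_s\|_{L^2}\le\|u_0\|_{L^2}+o(j^{1.5})$. The bound thus holds for all $s$, and (10) completes the proof. ∎

### E. Proof of Lemma 3

*1) A random descent.* Arrange the indices $1,\dots,4^h$ as the leaves of a four-ary tree of intervals. Write $I_1,\dots,I_4$ for the children of $I$, from left to right. Given $z\in\mathbb R^{4^h}$, let $d_I$ be the mean of $z$ on $I_4$ minus its mean on $I_2$. Put $p_I=0$ at leaves, and at internal nodes put

$$p_I=\frac14\sum_{k=1}^4p_{I_k}+\frac18|d_I|,\qquad v_I=d_I+p_{I_1}-p_{I_3}.$$

Descend from the root, moving from $I$ to its four children with probabilities

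$$\tfrac14-\tfrac18\tanh v_I,\qquad\tfrac14,\qquad\tfrac14+\tfrac18\tanh v_I,\qquad\tfrac14.$$

Let $\pi_a(z)$ be the probability of ending at leaf $a$.

From $I$, the expected value of $p$ at the next node is

$$p_I-\tfrac18|d_I|+\tfrac18(d_I-v_I)\tanh v_I\le p_I-\tfrac18\tanh^2v_I.$$

The vectors $\mathbf 1_{I_4}-\mathbf 1_{I_2}$ are orthogonal, so Bessel's inequality gives $\sum_I|I|d_I^2\le8\|z\|^2$. Telescoping, and applying the Cauchy–Schwarz inequality with $\sum_I|I|=h4^h$ over internal nodes, we get

$$\mathbb E\sum_{I\text{ on the path}}\tanh^2v_I\le8p_{\rm root}=4^{-h}\sum_I|I|\,|d_I|\le\sqrt{8h\,4^{-h}\|z\|^2}.\tag{12}$$

*2) Effect of a shift.* Let $\chi_a$ be the indicator of $\{a,\dots,4^h\}$. For $\delta>0$ define

$$\pi_a^+(z)=\min_{0.8\delta\le\delta'\le\delta}\pi_a(z+\delta'\chi_a),$$

and let $\delta_a$ attain the minimum. Consider adding $\delta_a\chi_a$ to $z$. If $a\notin I$, then $d_I$ and $p_I$ do not change. If $a\in I$, then $d_I$ changes by at most $\delta_a$, and $p_I$ by at most $\frac{\delta_a}8(1+\frac14+\cdots)=\delta_a/6$.

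For $a\in I_1$, $d_I$ is unchanged, so $v_I$ increases by at most $\delta/6$. For $a\in I_3$, $d_I$ increases by $\delta_a$, so $v_I$ increases by at least $5\delta_a/6\ge2\delta/3$. In both cases $v_I$ changes by at most $2\delta$ in absolute value.

The logarithms of the transition probabilities have bounded second derivatives in $v_I$. Draw $a$ from $\pi(z)$ and condition on $a\in I$. By Taylor's theorem, the expected change in the log-probability of the step taken at $I$ is at least

$$\tfrac18(1-\tanh^2v_I)\big(\tfrac23-\tfrac16\big)\delta-K\delta^2.$$

Sum along the path, and use Jensen's inequality and (12):

$$\ln\sum_a\pi_a^+(z)\ge\sum_a\pi_a(z)\ln\frac{\pi_a^+(z)}{\pi_a(z)}\ge\frac\delta{16}\Big(h-\sqrt{8h\,4^{-h}\|z\|^2}\Big)-Kh\delta^2.\tag{13}$$

*3) Privacy.* Assume $\omega>0$. Take $h=\lfloor\log_4(T/\ln^2T)\rfloor$, $b=\lfloor T/4^h\rfloor$, and $\delta=32\epsilon/h$. Fix an offset $c\in[b]$, and put $t_a=T+c+(a-1)b$ for $0\le a\le4^h$. Set

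$$z_a=\frac\delta\omega(S_{t_a}-\hat S_{t_a}),\qquad V=4^{-h}\sum_{a=1}^{4^h}\mathbb E(S_{t_a}-\hat S_{t_a})^2.$$

Let $\mathcal X_-$ and $\mathcal X_+$ be the sets of records on which $\psi$ lies in the lowest and the highest tenth of $[\operatorname{ess\,inf}\psi,\operatorname{ess\,sup}\psi]$. Both have positive probability. For $t_{a-1}<k\le t_a$, moving record $k$ from $\mathcal X_-$ to $\mathcal X_+$, with $\hat S$ held fixed, adds $\delta'\chi_a$ to $z$ for some $\delta'\in[0.8\delta,\delta]$. Apply differential privacy to each such pair of streams and integrate:

$$\mathbb E[\pi_a^+(z)\mid\xi_k\in\mathcal X_-]\le e^\epsilon\,\mathbb E[\pi_a(z)\mid\xi_k\in\mathcal X_+].$$

Averaging over $k$ gives $\mathbb E[\nu_a^-\pi_a^+(z)]\le e^\epsilon\mathbb E[\nu_a^+\pi_a(z)]$. Here $\nu_a^\pm$ is the fraction of the records in $(t_{a-1},t_a]$ that lie in $\mathcal X_\pm$, divided by the probability of $\mathcal X_\pm$.

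Since $b\ge\ln^2T-1$, Hoeffding's inequality puts all $\nu_a^\pm$ within $(\ln T)^{-1/4}$ of one, except with probability $o(1/T)$. The $\nu_a^\pm$ are bounded, $\sum_a\pi_a=1$, and $\sum_a\pi_a^+\le T$. Summing over $a$ therefore gives $\mathbb E\sum_a\pi_a^+(z)\le e^\epsilon+o(1)$. By (13) and Jensen's inequality,

$$\epsilon+o(1)\ge2\epsilon-\frac{64\epsilon^2}{\omega h^2}\sqrt{8hV}.$$

Thus $V\ge(1-o(1))\,\omega^2h^3/(2^{15}\epsilon^2)$, uniformly in the offset. The $b$ offsets together use $(1-o(1))T$ distinct times in $(T,2T]$. Finally, $h\sim\ln T/\ln4$ and $2^{15}\ln^34<10^5$. ∎

### F. Proof of Theorem 3

Let $Y$ consist of all learners' outputs up to time $2T$. Put

$$S_t^{i'}=\sum_{k\le t}\big(\nabla l(\theta^*,\xi_k^{i'})-\nabla f_{i'}(\theta^*)\big),$$

so that $mtM_t=\sum_{i'}S_t^{i'}$.

*1) Uncertainty about one learner.* Conditioning on the other learners' records and coins shows that $Y$ is $\epsilon_{i'}$-differentially private in the stream of Learner $i'$. Define

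$$U_T^{i'}=\frac1{T\ln^3T}\sum_{t=T+1}^{2T}\mathbb E\,\mathrm{Cov}(S_t^{i'}\mid Y).$$

For each $v\in\mathbb R^n$, apply Lemma 3 to $v^TS_t^{i'}$ and its conditional mean given $Y$:

$$\liminf_T\,v^TU_T^{i'}v\ge10^{-5}\epsilon_{i'}^{-2}\max_{a,a'\in\mathcal K_{i'}}\big(v^T(a-a')\big)^2.$$

Hence $10^5\epsilon_{i'}^2U$ covers $\mathcal K_{i'}$ for every limit point $U$ of $(U_T^{i'})_T$. Any subsequence on which $\mathrm{tr}(H^{-1}U_T^{i'}H^{-1})$ is bounded has a limit point. Therefore

$$\liminf_T\mathrm{tr}(H^{-1}U_T^{i'}H^{-1})\ge10^{-5}\,\Gamma_{i'}/\epsilon_{i'}^2.\tag{14}$$

*2) The uncertainties add.* The learners' pairs (records, coins) are conditionally independent given $Y$. This is the usual rectangle property of protocols. The pairs are independent initially, and each output is a function of one pair and of earlier outputs, so conditioning on it preserves independence. For any vector $g$ determined by $Y$, it follows that

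$$t^2\,\mathbb E\|H^{-1}(g+M_t)\|^2\ge\frac1{m^2}\sum_{i'}\mathrm{tr}\big(H^{-1}\,\mathbb E\,\mathrm{Cov}(S_t^{i'}\mid Y)\,H^{-1}\big).\tag{15}$$

If $g$ also depends on Learner $i$'s pair, we condition on that pair too. Then (15) holds with the sum over $i'\ne i$.

*3) From tracking to sums.* Let $\vartheta_t$ be the projection of $\theta_t^i$ onto the ball of radius $t^{-1/4}$ around $\theta^*$. For large $t$, this ball lies in the interior of $\Theta$. By Lemma 2(i) and Hoeffding's inequality, it contains $\phi_t$ except with probability $O(e^{-\sqrt t/K})$. When it does, $M_t=-\nabla F(\phi_t)$, and Assumption 3 gives

$$\|H^{-1}(\nabla F(\vartheta_t)+M_t)\|\le(1+o(1))\|\vartheta_t-\phi_t\|\le(1+o(1))\|\theta_t^i-\phi_t\|.$$

The left side is always bounded. Using Lemma 2(iii) and $(x+y)^2\le(1+1/\ln t)x^2+(1+\ln t)y^2$, we obtain

$$t^2\,\mathbb E\|H^{-1}(\nabla F(\vartheta_t)+M_t)\|^2\le(1+o(1))\,t^2\,\mathbb E\|\theta_t^i-\theta_t^*\|^2+O(\ln^2t).$$

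Take $g=\nabla F(\vartheta_t)$ in (15), average over $T<t\le2T$, divide by $\ln^3T$, and apply (14). ∎
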